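\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Occ}{\mathsf{Occ}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\mem}{\mathsf{mem}}
\newcommand{\wid}{\mathsf{width}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\poly}{\mathrm{poly}}

\title{Exact Memory Bounds for Manna-Pnueli Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manna-Pnueli games were recently proposed as a basis for LTL$_f$+ and PPLTL+
synthesis. With $k$ Emerson-Lei events and $d$ local events, they are known to
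admit winning strategies with $k!\cdot 2^d$ memory values. We determine the exact
memory requirement of every satisfiable Manna-Pnueli objective, for deterministic
strategies on finite arenas that update their memory along moves. It is the
largest weight of an antichain in an explicit order on the residuals of the
objective. For $k\ge1$, the worst case over all Boolean combinations of atoms is
exactly $f(k)\cdot2^d$, where $f$ satisfies a simple recurrence and
$f(k)=k!/((1+o(1))\ln k)^k$. For negation-free formulas, we determine the worst
case within a factor of two from the numbers of recurrence, persistence,
guarantee and safety atoms. For these formulas, a sharper analysis of an existing
solver also reduces the factor $k!$ in the solution time to $k!/2^k$, up to a
polynomial in $k$ and $d$.
\end{abstract}

\section{Introduction}

The subject of this paper is the amount of memory that a reactive system needs in
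order to satisfy a Boolean combination of guarantee, safety, recurrence and
persistence properties.

These four classes come from the hierarchy of Manna and Pnueli~\cite{MP}, and
they are the building blocks of the logics LTL$_f$+ and PPLTL+~\cite{ADRV}.
Hausmann, Zhu, Parretti, Weinhuber, De Giacomo and Piterman~\cite{HZ} reduce
synthesis for both logics to \emph{Manna-Pnueli (MP) games}. In such a game, $k$
\emph{Emerson-Lei (EL) events} express recurrence and persistence, and $d$
\emph{local events} express guarantee and safety. Their main theorem solves MP
games with $n$ nodes in time $\mathcal O(k!\cdot n^{k+2}\cdot2^d)$, with
strategies that use at most $k!\cdot2^d$ memory values. The memory bound matters
because it multiplies the size of the synthesized controller.

The time bound has since been improved. Hausmann, Jurdzi\'nski and
Piterman~\cite{HJP} solve EL games with universal trees, in time
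$k!\cdot n^{\log k+\mathcal O(1)}\poly(k)$, and their solver can be used in the
algorithm of~\cite{HZ}. Their strategies attain the optimal memory for each EL
condition, which Dziembowski, Jurdzi\'nski and Walukiewicz~\cite{DJW} read off
its Zielonka tree~\cite{Z}. As a function of $k$, however, the bound given
in~\cite{HLP,HZ,HJP} is $k!$, as for latest appearance records~\cite{GH}.
Moreover, composing optimal EL strategies need not give an optimal MP strategy.

How much memory does a given MP objective need? Besides EL conditions, the answer
is known for safety objectives, where it is the width of the inclusion order on
residuals~\cite{CFH}. It is also known for a conjunction of $d$ guarantees, where
the two players need $2^d-1$ and $\binom d{\lfloor d/2\rfloor}$
values~\cite{FH,B}. For general $\omega$-regular objectives, Casares and
Ohlmann~\cite{CO} characterize memory by the existence of a suitable automaton,
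which gives a decision procedure in NP. We give an explicit formula for all MP
objectives. As in~\cite{FH,CFH}, our strategies save memory by pretending that the
past was less favourable than it was. Outside safety this is unsound in general,
since a strategy may forget its progress again and again (compare
progress-consistency in~\cite{BFRV}). We identify the replacements that are
always sound and show that no further saving is possible.

Is $k!\cdot2^d$ the right worst case? The factor $2^d$ turns out to be exact, but
the factorial is too large by a super-exponential factor. For $k=10$, the true
value is $7560\cdot2^d$ rather than $3628800\cdot2^d$.

We prove the following results, for deterministic strategies on finite arenas
with memory updated along moves.
\begin{itemize}
\item The memory of every satisfiable MP condition is the largest weight of an
antichain of residuals (Theorem~\ref{thm:exact}). It can be computed in time
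polynomial in the truth table of the condition.
\item For $k\ge1$ and arbitrary Boolean combinations, the worst case is exactly
$f(k)\cdot2^d$. Here $f(k)$ is at most the $k$th Bell number and equals
$k!/((1+o(1))\ln k)^k$ (Theorem~\ref{thm:worst}).
\item For $k\ge1$ and the negation-free formulas of~\cite{HZ}, we determine the
worst case within a factor of two for any numbers of atoms from the four classes
(Theorem~\ref{thm:positive}).
\item For negation-free formulas, strategies with $f(k)\cdot2^d$ memory values can
be computed from the truth table in time
$2^{d-k}k!\cdot n^{\log k+\mathcal O(1)}\poly(k,d)$ (Theorem~\ref{thm:solve}).
The EL solver is that of~\cite{HJP}; the factor $2^{-k}$ comes from a better
bound on Zielonka trees.
\end{itemize}
Proofs that are not given in the main text appear in full in the supplement.

\section{Preliminaries}

\paragraph{Games and memory.}
An \emph{arena} is a finite directed graph $(V,E)$ with $n$ nodes and $m$ edges.
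Every node has a successor and is owned by the \emph{system} or by the
\emph{environment}. A \emph{play} is an infinite path. A \emph{strategy with
memory $M$} consists of an initialization $V\to M$, an update $M\times E\to M$,
and a function that picks a successor for each pair of a system node and a memory
value. Thus updates read moves, as in~\cite{FH}, and may depend on the arena. A
\emph{winning strategy} wins from every node that the system can win. Statements
about the environment follow by complementing the objective.

\paragraph{MP conditions.}
An MP formula is a Boolean combination of \emph{recurrence} atoms
$\mathsf{GF}\,a$, \emph{persistence} atoms $\mathsf{FG}\,a$, \emph{guarantee}
atoms $\mathsf F\,a$ and \emph{safety} atoms $\mathsf G\,a$, where the $a$ are
events that label nodes. As in~\cite{HZ}, distinct atoms use distinct events. An
atom may occur several times. The events of the first two kinds form the set $C$
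of $k$ EL events, and the others form the set $D$ of $d$ local events.

We complement the events of persistence and safety atoms, and write
$c(v)\subseteq C$ and $e(v)\subseteq D$ for the resulting labels of a node $v$.
For a play $\pi$, let $\Inf(\pi)$ be the set of EL events seen infinitely often
and $\Occ(\pi)$ the set of local events seen at least once. The four kinds of
atoms now state $a\in\Inf(\pi)$, $a\notin\Inf(\pi)$, $a\in\Occ(\pi)$ and
$a\notin\Occ(\pi)$. Hence a formula defines an \emph{MP condition}, that is, a
family $\cF=(\cF_L)_{L\subseteq D}$ with $\cF_L\subseteq2^C$, and the system wins
$\pi$ if and only if
\[
\Inf(\pi)\in\cF_{\Occ(\pi)}.
\]
Every such family is defined by some formula. It is \emph{satisfiable} if some
$\cF_L$ is nonempty. It is \emph{positive of type $(r,p,g,s)$} if it is defined by
a negation-free formula over $r$ recurrence, $p$ persistence, $g$ guarantee and
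$s$ safety atoms, not all of which need occur. Then $k=r+p$ and $d=g+s$. The
objectives defined in~\cite{HZ} are the positive ones.

We write $\mem(\cF)$ for the least number of memory values that suffices for a
winning strategy in every game with condition $\cF$.

\paragraph{Zielonka trees.}
An \emph{EL condition} is a single family $F\subseteq2^C$, which is the case
$d=0$. Its members are \emph{winning}, and the other subsets of $C$ are
\emph{losing}. The root of its \emph{Zielonka tree} has label $C$. A vertex with a
winning (resp.\ losing) label $X$ has one child for each maximal losing (resp.\
winning) subset of $X$; the empty set is allowed as a label. The \emph{value} of a
leaf is $1$. The value of an inner vertex is the sum of the values of its children
if it is winning, and their maximum if it is losing. Let $w(F)$ be the value of
the root.

\begin{theorem}[\cite{DJW,HJP}]\label{thm:EL}
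EL games with condition $F$ are determined, and the system has a winning strategy
with $w(F)$ memory values. Given the Zielonka tree of $F$, with $z$ leaves, the
winning region and such a strategy can be computed in time
$z\cdot m\cdot u(n,k)\cdot\poly(k)$. Moreover, $z\le k!$.
\end{theorem}

Here $u(n,k)\le n^{\log k+\mathcal O(1)}$ is the size of the universal tree
of~\cite{JL} for $n$ leaves and depth $\lceil k/2\rceil$. For the dependence on
$z$, see~\cite[Section~2.1]{HJP}.

We also use the LYM inequality~\cite{Lu}: a family of pairwise incomparable
subsets $Y$ of an $i$-element set satisfies $\sum_Y\binom i{|Y|}^{-1}\le1$. In
particular it has at most $\binom i{\lfloor i/2\rfloor}$ members (Sperner's
theorem).

\section{Residuals of MP Conditions}

Fix an MP condition $\cF$. Once the local events in $L$ have occurred, the system
has to achieve the \emph{residual}
\[
W_L=\{\pi\mid\Inf(\pi)\in\cF_{L\cup\Occ(\pi)}\}.
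\]
Write $L\le K$ if $\cF_{L\cup S}\subseteq\cF_{K\cup S}$ for all $S\subseteq D$.
This is a preorder, and $L\le K$ implies $W_L\subseteq W_K$. By definition,
\begin{equation}\label{eq:union}
L\le K\quad\Longrightarrow\quad L\cup S\le K\cup S\qquad\text{for all }S\subseteq D.
\end{equation}
Write $L\equiv K$ if $L\le K\le L$. In this case $L\cup K\equiv K$
by~\eqref{eq:union}, so the class of $L$ has a largest member $\cl(L)$ under
inclusion. We call $L$ \emph{closed} if $L=\cl(L)$. On closed sets, $\le$ is a
partial order. We call $L$ \emph{live} if $\cF_{L\cup S}\ne\emptyset$ for some $S$.

\begin{definition}
For distinct closed sets $L$ and $K$, put
\[
L\prec K\quad\iff\quad L\le K\ \text{ and }\ (L\not\subseteq K\ \text{ or }\ \cF_K=2^C).
\]
An \emph{antichain} is a family $\cA$ of live closed sets, no two of which are
related by $\prec$. Its \emph{weight} is $\sum_{L\in\cA}w(\cF_L)$. We write
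$\wid(\cF)$ for the largest weight of an antichain.
\end{definition}

The definition excludes one kind of pair $L\le K$: the set $L$ merely omits events
of $K$, and a play that sees no event outside $K$ can still lose. Replacing $K$ by
$L$ could then make the system collect the omitted events forever.

\begin{lemma}\label{lem:order}
The relation $\prec$ is a strict partial order, and $\wid(\cF)$ can be computed
from the truth table of $\cF$ in time polynomial in $2^{k+d}$.
\end{lemma}

\begin{example}
Up to renaming and complementing events, the running example of~\cite{HZ} is
\[
(\mathsf{GF}\,a\land\mathsf{GF}\,b\land\neg\mathsf F\,y)\lor
(\neg\mathsf{GF}\,b\land\mathsf F\,x).
\]
The conditions $\cF_\emptyset,\cF_{\{x\}},\cF_{\{y\}},\cF_{\{x,y\}}$ are described
by $a\land b$, $a\lor\neg b$, $\bot$ and $\neg b$, and have values $2,1,1,1$. All
four sets are closed and live. The order consists of $\{y\}\prec\emptyset$,
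$\{y\}\prec\{x\}$ and $\{x,y\}\prec\{x\}$. Although $\emptyset\le\{x\}$, these two
sets form an antichain, and its weight $3$ is the width.
\end{example}

\section{Memory via Antichains}

We first construct winning strategies with $\wid(\cF)$ memory values, and then an
arena in which all of these values are needed. Throughout this section, $\cF$ is
satisfiable.

Fix a game with condition $\cF$, and let $\Win_L$ be the set of nodes from which
the system can enforce $W_L$. The winning region is $\Win_\emptyset$. We use two
immediate facts: $L\le K$ implies $\Win_L\subseteq\Win_K$, and $v\in\Win_L$ if and
only if $v\in\Win_{L\cup e(v)}$.

\paragraph{Step 1.}
For each $L$, take a strategy to be used until a new local event occurs. This is
the decomposition into EL games from~\cite{HZ}, in the following form.

\begin{lemma}\label{lem:local}
For each $L\subseteq D$ there is a strategy $\sigma_L$ with $w(\cF_L)$ memory
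values such that every play $\pi=v_0v_1\ldots$ that starts in $\Win_L$ and follows
$\sigma_L$ satisfies:
\begin{enumerate}
\item[(i)] if $e(v_0),\ldots,e(v_i)\subseteq L$, then $v_{i+1}\in\Win_L$;
\item[(ii)] if $e(v_i)\subseteq L$ for all $i$, then $\Inf(\pi)\in\cF_L$.
\end{enumerate}
Given $\Win_K$ for all $K\supsetneq L$, both $\Win_L$ and $\sigma_L$ are obtained
by computing two attractors and solving one EL game with condition $\cF_L$ on a
subarena.
\end{lemma}

\paragraph{Step 2.}
Choose the sets that may be stored at a node $v$. Put
\begin{align*}
P_v&=\{L\text{ closed}\mid e(v)\subseteq L,\ v\in\Win_L\},\\
\cA_v&=\{K\in P_v\mid\text{there is no }H\in P_v\text{ with }H\prec K\}.
\end{align*}
All members of $P_v$ are live, so $\cA_v$ is an antichain. The next lemma is the
key point: we can pass from $L\in P_v$ to a member of $\cA_v$ by \emph{adding}
events, except possibly when $\cF_L=2^C$.

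\begin{lemma}\label{lem:select}
For each $L\in P_v$ there is a set $K=\sel(v,L)\in\cA_v$ with $K\le L$ such that
$L\subseteq K$ or $\cF_L=2^C$.
\end{lemma}
\begin{proof}
If $\cF_L=2^C$, take any $\le$-minimal member of $\{J\in P_v\mid J\le L\}$.

Otherwise, let $K$ be $\le$-minimal in $\{J\in P_v\mid J\le L,\ L\subseteq J\}$.
Suppose that $H\prec K$ for some $H\in P_v$. As $\cF_K\subseteq\cF_L\ne2^C$, we
have $H\not\subseteq K$. Applying~\eqref{eq:union} to $H\le K$, once with $S=H$
and once with $S=K$, gives
\[
H\le H\cup K\le K.
\]
Let $J=\cl(H\cup K)$. Then $v\in\Win_H\subseteq\Win_J$ and $e(v)\subseteq J$, so
$J\in P_v$. Also $J\le K\le L$ and $L\subseteq K\subsetneq J$. This contradicts
the minimality of $K$. Hence $K\in\cA_v$.
\end{proof}

\paragraph{Step 3.}
Define a strategy $\sigma$ whose memory at node $v$ encodes a set $L\in\cA_v$
together with a memory value of $\sigma_L$. There are at most $\wid(\cF)$ such
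pairs. We number them separately for each node; an update can translate between
the numberings because it sees both ends of a move. Along a play $v_0v_1\ldots$
from $\Win_\emptyset$, the stored sets $L_i$ are given by $L_{-1}=\emptyset$ and
\[
L_i'=\cl(L_{i-1}\cup e(v_i)),\qquad L_i=\sel(v_i,L_i').
\]
If $i>0$ and $L_i=L_{i-1}$, then $\sigma$ continues to follow $\sigma_{L_i}$.
Otherwise it starts $\sigma_{L_i}$ afresh at $v_i$.

\begin{proposition}\label{prop:upper}
The strategy $\sigma$ is well defined and winning.
\end{proposition}
\begin{proof}
We have $v_i\in\Win_{L_{i-1}}$ for all $i$, by induction. For $i=0$ this is the
assumption on $v_0$. For $i>0$ it follows from Lemma~\ref{lem:local}(i), because
$L_{i-1}\in P_v$ for each node $v$ from the last start of $\sigma_{L_{i-1}}$ up to
$v_{i-1}$. Hence $L'_i\in P_{v_i}$, and $L_i$ is defined.

Let $\pi$ be the play and put $O_i=e(v_0)\cup\dots\cup e(v_i)$. Induction
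with~\eqref{eq:union} gives $L_i\le L_i'\le O_i$. Choose $i_0$ such that
$O_i=\Occ(\pi)$ for all $i\ge i_0$. If $\cF_{L'_i}=2^C$ for some $i\ge i_0$, then
$\cF_{\Occ(\pi)}=2^C$ and $\pi$ is winning. Otherwise Lemma~\ref{lem:select} gives
$L_{i-1}\subseteq L'_i\subseteq L_i$ for all $i\ge i_0$, so $L_i$ is eventually a
constant $L\le\Occ(\pi)$. A suffix of $\pi$ then starts in $\Win_L$, follows
$\sigma_L$ and sees only local events from $L$. By Lemma~\ref{lem:local}(ii),
$\Inf(\pi)\in\cF_L\subseteq\cF_{\Occ(\pi)}$.
\end{proof}

\paragraph{A matching arena.}
For the lower bound, we let the environment exploit an option that the system
never uses. This idea underlies the lower bounds of~\cite{DJW} and
of~\cite{CHH,FH}; here one arena has to handle EL events and local events
together.

Fix a nonempty antichain $\cA$. For $L\in\cA$, prune the Zielonka tree of $\cF_L$
by keeping, at each losing inner vertex, only one child of largest value. The
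pruned tree has $w(\cF_L)$ \emph{branches}, that is, paths from the root to a
leaf. Two branches can separate only at a winning vertex. An \emph{option} is a
pair $(L,b)$ with $L\in\cA$ and $b$ a branch of its pruned tree. The number of
options is the weight of $\cA$.

The arena has a single system node $h$. Its moves are as follows, and all labels
that are not specified are empty.
\begin{itemize}
\item From the initial node $\iota$ there is a move to a node
$\langle\iota,y\rangle$ for each option $y=(K,b')$. This node has local events $K$
and leads to $h$.
\item From $h$ there is a move to each option.
\item From an option $x=(L,b)$ there is a move to a node $\langle x,y\rangle$ for
each option $y=(K,b')\ne x$ with $L\subseteq K$. This node has local events $K$
and leads to $h$. If $L=K$, its EL events are the label of the first vertex of
$b'$ that is not on $b$. If $L\subsetneq K$, they are the label of the first
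losing vertex of $b'$, if there is one.
\item From an option $(L,b)$ there is also a move to a \emph{sink} for each
$S\subseteq D$ and $X\in\cF_{L\cup S}$. The sink has local events $S$, EL events
$X$, and only a self-loop. There is at least one such sink, since $L$ is live.
\end{itemize}

\begin{proposition}\label{prop:lower}
The system wins from $\iota$, and every strategy that does so uses all moves
at $h$.
\end{proposition}
\begin{proof}
Let the system answer each node $\langle\cdot,y\rangle$ by moving from $h$ to $y$.
Whenever the play is at an option $(L,b)$, the set of local events seen so far is
exactly $L$. So plays that reach a sink are winning.

In any other play $\pi$, the first component of the options is eventually a
constant $L=\Occ(\pi)$. From then on consecutive branches differ, so at least two
branches recur infinitely often. Let $t$ be the deepest vertex common to all
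recurring branches. At least two children $t_1,t_2$ of $t$ lie on recurring
branches, and thus $t$ is winning. Eventually all branches pass through $t$, so
$\Inf(\pi)$ is contained in the label of $t$. The play switches infinitely often
from a branch that avoids $t_1$ to a branch through $t_1$, and every sufficiently
late such switch shows the label of $t_1$. The same holds for $t_2$. Hence
$\Inf(\pi)$ contains two distinct maximal losing subsets of the label of $t$, and
so $\Inf(\pi)\in\cF_L$.

Now consider a strategy that never moves to some option $y=(K,b')$. The
environment starts with $\langle\iota,y\rangle$ and keeps the set of local events
seen equal to $K$ until it enters a sink. Suppose that the system moves to
$x=(L,b)$.

If $L\not\le K$, there are $S$ and $X\in\cF_{L\cup S}\setminus\cF_{K\cup S}$. The
environment enters the corresponding sink and wins.

If $L\le K$, then, since $\cA$ is an antichain, either $L=K$, or $L\subsetneq K$
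and $\cF_K\ne2^C$. The environment moves to $\langle x,y\rangle$. The EL events of
this node are the label of a losing vertex of $b'$. For $L=K$, this is because $b$
and $b'$ separate at a winning vertex. For $\cF_K\ne2^C$, it is because the first
or second vertex of every branch is losing.

If no sink is entered, the resulting play $\pi$ has $\Occ(\pi)=K$, and $\Inf(\pi)$
is the union of a nonempty family of losing labels on $b'$. These labels form a
chain, so $\Inf(\pi)\notin\cF_K$. Again the environment wins.
\end{proof}

A strategy with memory $M$ uses at most $|M|$ moves at $h$, however its memory is
updated. Propositions~\ref{prop:upper} and~\ref{prop:lower} therefore give our
main result.

\begin{theorem}\label{thm:exact}
For every satisfiable MP condition $\cF$, we have $\mem(\cF)=\wid(\cF)$.
\end{theorem}

For $d=0$ this is the formula of~\cite{DJW}. For $k=0$ it gives the memory of
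every Boolean combination of guarantee and safety atoms, that is, of every weak
Muller condition. In particular, it recovers both values from~\cite{FH}.

\section{Worst-Case Memory}

We now maximize the width. Put $f(-1)=f(0)=1$ and
\[
f(k)=\max_{0\le j<k}\binom kj f(j-1)\quad(k\ge1),\qquad
\mu(r,p)=\max_{j_1+\dots+j_{p+2}=r}\frac{r!}{j_1!\cdots j_{p+2}!},
\]
where the $j_i$ are nonnegative integers. Note that
$\mu(r,p)\le\min\{r!,(p+2)^r\}$. The first values of $f$ are as follows.
\begin{center}
\begin{tabular}{c|rrrrrrrrr}
$k$&2&3&4&5&6&7&8&9&10\\\hline
$f(k)$&2&3&8&20&48&168&560&1728&7560\\
$k!$&2&6&24&120&720&5040&40320&362880&3628800
\end{tabular}
\end{center}

A Zielonka tree can have $k!$ leaves, but only the branching at winning vertices
costs memory. The next lemma quantifies this difference by means of the LYM
inequality.

\begin{lemma}\label{lem:values}
\begin{enumerate}
\item[(a)] The maximum of $w(F)$ over EL conditions with $k$ events is $f(k)$.
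\item[(b)] Its maximum over positive EL conditions with $r$ recurrence and $p$
persistence atoms is $\mu(r,p)$.
\item[(c)] The number $f(k)$ is at most the Bell number $B_k$. As $k\to\infty$,
both $f(k)$ and $\max_{r+p=k}\mu(r,p)$ are of the form $k!/((1+o(1))\ln k)^k$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:worst}
For $k\ge1$ and $d\ge0$, the maximum of $\mem(\cF)$ over all MP conditions with
$k$ EL events and $d$ local events is exactly $f(k)\cdot2^d$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:exact} and
Lemma~\ref{lem:values}(a).

For the lower bound, take $F$ with $w(F)=f(k)$, choosing $F=\emptyset$ if $k=1$.
Let $F^-=F\setminus\{\emptyset\}$ and $F^+=F\cup\{\emptyset\}$. A vertex labelled
$\emptyset$ is a leaf without siblings, so its presence does not change the value
of its parent. Hence $w(F^-)=w(F^+)=f(k)$. Also $F^+\ne2^C$: this is clear for
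$k=1$, and otherwise $w(2^C)=1<f(k)$.

Put $\cF_D=F^+$ and $\cF_L=F^-$ for $L\ne D$. If $L\le K$, then taking
$S=D\setminus L$ shows $K\cup S=D$, that is, $L\subseteq K$. So all $2^d$ sets are
closed, and no two are related by $\prec$. All of them are live, and they form an
antichain of weight $f(k)\cdot2^d$.
\end{proof}

\paragraph{Positive conditions.}
Without negation, each of the four classes contributes in its own way.

\begin{theorem}\label{thm:positive}
Let $r+p\ge1$. The maximum $N$ of $\mem(\cF)$ over positive conditions of type
$(r,p,g,s)$ satisfies
\[
\max\{1,2^g-1\}\binom s{\lfloor s/2\rfloor}\mu(r,p)\ \le\ N\ \le\
2^g\binom s{\lfloor s/2\rfloor}\mu(r,p).
\]
\end{theorem}
\begin{proof}
Let $D_{\mathsf F}$ and $D_{\mathsf G}$ be the events of the guarantee and safety
atoms. Recall that an event of $D_{\mathsf G}$ signals a violation. If closed sets
$K\subsetneq L$ agree on $D_{\mathsf F}$, then $L\le K$ by positivity, and hence
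$L\prec K$. By Sperner's theorem, an antichain thus has at most
$2^g\binom s{\lfloor s/2\rfloor}$ members. Each contributes at most $\mu(r,p)$ by
Lemma~\ref{lem:values}(b).

For the lower bound, take a positive EL formula $\psi$ whose condition $F$
satisfies $w(F)=\mu(r,p)$ and $F\notin\{\emptyset,2^C\}$. If $\mu(r,p)=1$, a
single atom will do; otherwise the second requirement follows from the first. Let
$\theta$ state that at most $\lfloor s/2\rfloor$ safety atoms fail. Consider the
positive condition
\[
\theta\land\Big(\psi\lor\bigwedge_{a\in D_{\mathsf F}}\mathsf F\,a\Big)
\ \text{ if }g\ge1,\qquad\qquad\theta\land\psi\ \text{ if }g=0.
\]
Let $\cA$ consist of the sets $L$ with
$|L\cap D_{\mathsf G}|=\lfloor s/2\rfloor$ and, if $g\ge1$, with
$D_{\mathsf F}\not\subseteq L$. These sets satisfy $\cF_L=F$ and are live.

Suppose that $L\le K$ with $L,K\in\cA$. Taking $S=L\cap D_{\mathsf G}$ gives
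$\cF_{K\cup S}\ne\emptyset$, so $L\cap D_{\mathsf G}\subseteq K$. If $g\ge1$,
taking $S=D_{\mathsf F}\setminus L$ gives $\cF_{K\cup S}=2^C$, so
$L\cap D_{\mathsf F}\subseteq K$. Thus $L\le K$ implies $L\subseteq K$ on $\cA$.

For $L\in\cA$ we have $\cl(L)\supseteq L$ and $\cF_{\cl(L)}=F$, which forces
$\cl(L)\in\cA$. As $\cl(L)\le L$, it follows that $\cl(L)=L$. Hence $\cA$ is an
antichain, and it has the required weight.
\end{proof}

Taking $g=d$ and using Lemma~\ref{lem:values}(c), we see that the worst case is
$2^d\,k!/((1+o(1))\ln k)^k$ already for positive conditions, uniformly in $d$.

\paragraph{Memory that reads only events.}
Our memory updates depend on the arena, whereas a latest appearance record reads
only labels. In general, this dependence cannot be avoided. Call a deterministic
automaton over $2^C$ \emph{sufficient} for an EL condition if, in every arena, some
winning strategy depends only on the current node and on the state reached on the
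labels read so far. Such \emph{chromatic} memory is known to be exponentially
larger than general memory for some conditions~\cite{Ca,CCL}. It can also exceed
$f(k)$ by a super-exponential factor.

\begin{proposition}\label{prop:chromatic}
Let $k$ be a positive multiple of $3$. Every automaton that is sufficient for
$\{X\subseteq C: |X|\equiv2\pmod3\}$ has at least $k!/6^{k/3}$ states.
\end{proposition}

\section{Solution of MP Games}

It remains to compute the strategies. For positive conditions, the memory bounds
for the two players also limit the size of the Zielonka tree.

\begin{lemma}\label{lem:leaves}
The Zielonka tree of a positive EL condition with $k$ events has at most
$(k+2)!/2^{k+1}$ leaves.
\end{lemma}

We assume that the condition has been tabulated, which takes $2^{k+d}$ evaluations
of its formula.

\begin{theorem}\label{thm:solve}
MP games with a positive condition, $n$ nodes, $m$ edges, $k\ge1$ EL events and
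$d$ local events can be solved deterministically in time
\[
\frac{k!}{2^k}\cdot2^d\cdot m\cdot u(n,k)\cdot\poly(k,d),
\]
with a winning strategy that uses at most
$f(k)\cdot2^d=2^d\,k!/((1+o(1))\ln k)^k$ memory values. Additional time
$4^d(n+2^k)\poly(k,d)$ yields a winning strategy with $\mem(\cF)$ values. For
arbitrary MP conditions, the same holds with $k!$ in place of $k!/2^k$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:local} to all $L\subseteq D$ in order of decreasing size. The
children of all possible labels in the Zielonka tree of $\cF_L$ can be listed in
time $2^{\mathcal O(k)}$, which is $\mathcal O(k!/2^k)$, and the tree is obtained
by unfolding these lists. If $\cF$ is positive, so is each $\cF_L$. The time bound
now follows from Theorem~\ref{thm:EL} and Lemma~\ref{lem:leaves}.

As in~\cite{HZ}, store the set $L$ of local events seen so far and follow
$\sigma_L$, restarting whenever $L$ grows. By Lemma~\ref{lem:local}(i), the
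current node always lies in $\Win_L$. The set $L$ is eventually constant, so the
play is winning by Lemma~\ref{lem:local}(ii). This strategy uses
$\sum_Lw(\cF_L)\le f(k)\cdot2^d$ values.

For the strategy of Step~3 we also need $\le$ and $\sel$. We have $L\le K$ if and
only if $\cF_L\subseteq\cF_K$ and $L\cup\{a\}\le K\cup\{a\}$ for all
$a\in D\setminus(L\cap K)$. So $\le$, $\cl$ and $\prec$ can be tabulated in time
$4^d2^k\poly(k,d)$. For each node $v$, we then find $\cA_v$ and sets $\sel(v,L)$
as in Lemma~\ref{lem:select} by inspecting all pairs of sets.
\end{proof}

\begin{remark}[Synthesis]
The arenas that~\cite{HZ} builds from LTL$_f$+ and PPLTL+ formulas record
fulfilled guarantees and violated safety properties in sink states. In our
notation, $e(v)\subseteq e(v')$ for each move $(v,v')$. The set of local events
seen so far is then $e(v)$ and need not be stored. For a specification in positive
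normal form with $r$ recurrence and $p$ persistence subformulas, $\mu(r,p)$ memory
values therefore suffice, in place of $(r+p)!$.
\end{remark}

\section{Discussion}

We have determined the memory of each MP objective, and with it the worst case in
terms of $k$ and $d$. These results are exact for the class of all finite arenas.
A particular arena may admit smaller strategies, and our lower-bound arenas have
more nodes than the memory they enforce. We have not determined the worst case
for arenas of size polynomial in $k+d$, or for formulas in which each atom occurs
only once. We also do not claim that the time bounds of Theorem~\ref{thm:solve}
are optimal.

On the practical side, the order $\prec$ depends only on the Boolean structure of
a specification, so it can be computed before any automaton is built. Its effect
on the controllers produced by symbolic solvers remains to be measured.

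\section*{Supplement to ``Residuals of MP Conditions''}

\begin{proof}[Full proof of Lemma~\ref{lem:order}]
Let $H\prec L\prec K$. Then $H\le K$, and $H\ne K$ by antisymmetry. If
$\cF_K=2^C$, we are done. Otherwise $L\not\subseteq K$. If we had $H\subseteq K$,
then~\eqref{eq:union} would give $K=H\cup K\le L\cup K\le K$. As $K$ is closed,
this would imply $L\subseteq K$. So $H\not\subseteq K$, and $H\prec K$.

The order can be computed directly from its definition. The value of a vertex in a
Zielonka tree depends only on its label, so each $w(\cF_L)$ can be computed by
dynamic programming over subsets of $C$. Finally, a maximum-weight antichain in a
partial order can be found in polynomial time by the standard reduction to network
flow.
\end{proof}

\section*{Supplement to ``Memory via Antichains''}

\begin{proof}[Full proof of Lemma~\ref{lem:local}]
Call $v$ an \emph{exit} if $e(v)\not\subseteq L$. An exit is \emph{good} if it lies
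in $\Win_{L\cup e(v)}$, equivalently in $\Win_L$, and \emph{bad} otherwise.
Removing a finite prefix without exits from a play does not affect membership in
$W_L$.

Treat exits as terminal nodes. Let $X$ be the attractor of the system to the good
exits, and $X'$ the attractor of the environment to the bad exits, both including
their targets. Then $X\subseteq\Win_L$ and $X'\cap\Win_L=\emptyset$. Put
$Y=V\setminus(X\cup X')$. A system node in $Y$ has no successor in $X$, and not
all of its successors lie in $X'$. The dual statement holds for environment nodes.
So $Y$ induces a subarena, which the system can leave only to $X'$ and the
environment only to $X$.

A play inside $Y$ lies in $W_L$ if and only if it satisfies the EL condition
$\cF_L$. By determinacy, $\Win_L$ is therefore the union of $X$ and the winning
region $Y_s$ of the system in the EL game on $Y$.

Let $\sigma_L$ follow the strategy from Theorem~\ref{thm:EL} on $Y_s$ and a
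memoryless attractor strategy on $X$. Since EL conditions are prefix independent,
a play from $Y_s$ stays in $Y_s$ unless it enters $X$. A play that enters $X$
stays there until it reaches a good exit. This gives (i). A play without exits
stays in $Y_s$ forever, which gives (ii).
\end{proof}

\section*{Supplement to ``Worst-Case Memory''}

\begin{proof}[Full proof of Lemma~\ref{lem:values}]
(a) The function $f$ is nondecreasing and at least $1$. We show by induction that a
vertex with a label of size $i$ has value at most $f(i)$ if it is winning, and at
most $f(i-1)$ if it is losing. This is clear for leaves. The children of a losing
vertex are winning and have labels of size at most $i-1$, which settles that case.
The children of a winning vertex have pairwise incomparable labels $Y$ with
$|Y|<i$, and values at most $f(|Y|-1)\le f(i)/\binom i{|Y|}$. By the LYM
inequality, these values sum to at most $f(i)$.

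To attain the bound, put $S_{-1}=\emptyset$, $S_0=\{0\}$ and
$S_k=\{j+1,\dots,k\}\cup S_{j-1}$, where $j$ attains the maximum that defines
$f(k)$. Let $X$ be winning if $|X|\in S_k$. The root is winning, and its children
are all sets of size $j$. If $j=0$, the only child is a leaf. Otherwise the
children of each such set are its subsets of size $j-1$, which have value $f(j-1)$
by induction. So the root has value $f(k)$.

(b) Let $R$ and $P$ be the events of the recurrence and persistence atoms. Adding
events of $R$ keeps a set winning, and adding events of $P$ keeps a set losing. By
maximality, a child of a winning vertex thus removes only events of $R$, and a
child of a losing vertex removes only events of $P$.

The definition of $\mu$ gives $\mu(i,-1)=1$, $\mu(i,q-1)\le\mu(i,q)$ and
$\binom ij\mu(j,q-1)\le\mu(i,q)$. Consider a vertex whose label has $i$ events of
$R$ and $q$ events of $P$. We claim that its value is at most $\mu(i,q)$ if it is
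winning, and at most $\mu(i,q-1)$ if it is losing. Leaves have value $1$. The
children of a losing vertex have the same $i$ and at most $q-1$ events of $P$. The
children of a winning vertex have the same $q$ and pairwise incomparable parts in
$R$. Such a child with $j$ events of $R$ has value at most
$\mu(j,q-1)\le\mu(i,q)/\binom ij$. The claim follows by induction and the LYM
inequality.

If $\mu(r,p)=1$, the bound is trivially attained. Otherwise let $j_0,\dots,j_t$ be
the nonzero parts of an optimal multinomial coefficient, so that $1\le t\le p+1$.
Put $n_i=j_i+\dots+j_t$. Declare $X$ winning if
\[
|X\cap R|>n_{\min\{|P\setminus X|+1,\,t\}}.
\]
This condition is monotone in all atoms, and hence positive. For $0\le i<t$, a
label with $n_i$ events of $R$ that misses $i$ events of $P$ is winning. It has
$\binom{n_i}{n_{i+1}}$ children, each with $n_{i+1}$ events of $R$. If $i+1=t$,
these are leaves. Otherwise their children remove a single event of $P$. So the
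root has value $\prod_{i<t}\binom{n_i}{n_{i+1}}=\mu(r,p)$.

(c) The Bell numbers are nondecreasing and satisfy $B_0=1$ and
$B_k=\sum_{i<k}\binom{k-1}iB_i$. For $1\le j<k$, Pascal's rule gives
\[
\binom kjB_{j-1}\le\binom{k-1}{j}B_j+\binom{k-1}{j-1}B_{j-1}\le B_k.
\]
The term for $j=0$ in the definition of $f(k)$ is $1$. So $f(k)\le B_k$ by
induction. Evaluating $\sum_iB_ix^i/i!=\exp(e^x-1)$ at $x=\ln k-\ln\ln k$ gives
\[
B_k\le\frac{k!\,e^{k/\ln k}}{(\ln k-\ln\ln k)^k}=\frac{k!}{((1+o(1))\ln k)^k}.
\]

Conversely, let $j=\lceil\ln k\rceil$, $t=\lfloor k/(j+1)\rfloor$, $r=tj$ and
$p=k-r$. Since $p\ge t$, we have $f(k)\ge\mu(r,p)\ge r!/(j!)^t$. From
$k-r\le k/(j+1)+j$ we get $r!\ge k!/k^{k-r}\ge k!/(e^kk^j)$. Stirling's formula
gives $(j!)^t\le(j!)^{k/j}=((1+o(1))j/e)^k$. As $k^j=(1+o(1))^k$, we conclude that
$\mu(r,p)\ge k!/((1+o(1))\ln k)^k$.
\end{proof}

\begin{proof}[Full proof of Proposition~\ref{prop:chromatic}]
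We use loops and bottom components, as in~\cite{Ca,CCL}. Let each $a\in C$ act on
the states of a sufficient automaton as the two labels $\{a\},\emptyset$ read in
succession. Keep only the states reachable under this action. For a state $q$, let
$\mathcal L_q$ consist of the losing sets that are the set of letters of some word
in $C^*$ leading from $q$ to $q$. In particular, $\emptyset\in\mathcal L_q$.

The family $\mathcal L_q$ is closed under union. Otherwise there would be two
nonempty loops at $q$ with losing letter sets whose union is winning. Take an arena
in which a path spells a nonempty word leading to $q$ and ends in an unlabelled
system node, where two cycles spell the two loops. The system wins by alternating
between the cycles. But the state at this node is always $q$, so a strategy based
on the automaton repeats one cycle and loses.

Write $k=3t$, and consider chains $X_1\subset\dots\subset X_{2t}=C$ with sizes
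$1,3,4,6,\dots,3t-2,3t$. There are $k!/2^t$ such chains, and all their members are
losing. Each chain is contained in some $\mathcal L_q$. To see this, take a bottom
strongly connected component for the letters of $X_{2t}$, inside it a bottom
component for the letters of $X_{2t-1}$, and so on. A state in the last component
has, for each $i$, a loop with letter set exactly $X_i$.

Now fix $q$ and $X\in\mathcal L_q$. If $|X|\equiv0\pmod3$, then $X$ has at most one
extension by a single event in $\mathcal L_q$, since the union of two would be
winning. If $|X|\equiv1\pmod 3$, consider the pairs of events that extend $X$ in
$\mathcal L_q$. No subfamily of these pairs covers exactly four events. So any two
pairs intersect and no three share an event, which leaves at most three pairs.
Hence $\mathcal L_q$ contains at most $3^t$ of the chains, and there are at least
$k!/6^t$ states.
\end{proof}

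\section*{Supplement to ``Solution of MP Games''}

\begin{proof}[Full proof of Lemma~\ref{lem:leaves}]
Let $F$ be positive with $r$ recurrence and $p$ persistence atoms, and let its tree
have $z$ leaves. The complement $\overline F$ has the same tree with winning and
losing exchanged. It is positive with the roles of $r$ and $p$ exchanged. At each
inner vertex, one of the values for $F$ and $\overline F$ is a sum and the other is
a maximum. By induction, the product of the two values is at least the number of
leaves below the vertex. So Lemma~\ref{lem:values}(b) gives
\[
z\le w(F)\,w(\overline F)\le\mu(r,p)\,\mu(p,r).
\]
By symmetry, assume $r\ge p$. Put $T(i,q)=q!\,\mu(i,q-1)$. As $\mu(p,r)\le p!$, we
have $z\le T(r,p+1)$.

Suppose that $i\ge q+2$. An optimal coefficient for $\mu(i,q-1)$ has $q+1$ parts,
so its largest part $j$ satisfies $j\ge i/(q+1)>1$. Replacing this part by two
parts $j-2$ and $1$ shows that
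\[
T(i-1,q+1)\ge T(i,q)\cdot\frac{(q+1)\,j\,(j-1)}{i}\ge T(i,q).
\]
Starting from $(r,p+1)$ and repeating this step, we reach a pair with $i+q=k+1$ and
$|i-q|\le1$. Then $\binom{k+1}{i}\ge2^{k+1}/(k+2)$, and hence
\[
z\le T(i,q)\le i!\,q!=\frac{(k+1)!}{\binom{k+1}{i}}\le\frac{(k+2)!}{2^{k+1}}.\qedhere
\]
\end{proof}

\end{document}
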